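# Long-horizon limits of sub-game perfect adaptive robust mean-variance portfolios: how learning is hedged away

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the sub-game perfect adaptive robust mean-variance strategies of Bielecki, Chen and Cialenco earn over a long horizon $T$. Returns are i.i.d. from a regular parametric family, and strategies do not depend on wealth. With unconstrained positions, under a Fourier stability condition and a convergence condition on an explicit flow, the profit per period converges to a constant that does not depend on the true parameter. We verify both conditions in Gaussian and log-normal markets, under explicit bounds on the Sharpe ratio and the volatility. Suppose that in these markets some admissible model has zero expected excess return and the true one does not. Then the strategy is worse than the bank account, in its own criterion, by an amount at least linear in $T$. For compact convex constraints and bounded returns with small Sharpe ratio, the limit is given by a Hamilton–Jacobi equation. In a long-only example the investor earns one quarter of the known-parameter profit.

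**Keywords:** adaptive robust control, sub-game perfect strategy, mean-variance portfolio selection, learning, signed martingale measure, viscosity solution.

**MSC2020:** 91G10, 93E35, 93C40, 49L25, 60F25.

## 1. Introduction

The purpose of this work is to find out whether a **time-inconsistent** investor who **learns** an unknown model eventually does as well as one who knows it. We study the method of Bielecki, Chen and Cialenco [BCC20], which combines **adaptive robust** control [BCC+19] with **sub-game perfect** strategies [BM14]. Its appeal is that the confidence regions shrink to the true parameter $\theta^*$. One therefore expects it to approach the known-parameter strategy over long horizons, and to overtake the strong robust strategy, which never learns. We show that both expectations fail.

Let $L(\theta)$ be the squared one-period Sharpe ratio divided by $2\gamma$, where $\gamma$ is the risk aversion. This is the profit per period of the unconstrained sub-game perfect investor who knows $\theta$. Our main result, Theorem 3.6, concerns unconstrained positions. Under Assumptions (A1)–(A4), the profit $X_T$ of the adaptive robust investor satisfies
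$$
X_T/T\longrightarrow L_\infty\quad\text{in }L^2(\mathbb P_{\theta^*}),\qquad\text{with the same constant }L_\infty\text{ for every }\theta^*.
$$
The constant is also independent of the confidence level. The theorem gives a polynomial rate, the limit of the whole wealth path, and a lower bound on the variance. It has the following consequences.

- For Gaussian returns with unknown mean and Sharpe ratios below one, $L_\infty=\min_\theta L(\theta)$. To leading order the learning investor never earns more than the strong robust one.
- If, in addition, zero is an admissible mean, then $X_{\lfloor sT\rfloor}/T\to-s(1-s)L(\theta^*)$. She loses money during the first half of the horizon and only recovers it during the second.
- In the two log-normal markets of [BCC20], under the bounds of Theorem 4.2, $L_\infty$ is the value of $L$ at the model with the smallest absolute expected excess return. With unknown volatility this can exceed $L(\theta^*)$.

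The reason is that today's return changes the estimate on which all later selves act. The change is of order $1/t$, but it affects $T-t$ periods. The resulting hedging demand stays of order one, however small the confidence region is. Constraints change the answer but need not restore consistency; see Section 5.

Three lines of earlier work are relevant.

1) *Adaptive and adaptive robust control.* Asymptotic agreement with the known-parameter controller is a classical goal of adaptive control [KV15]. The adaptive robust method was developed in [BCC17, BCC+19, BaC22] and extended to time-inconsistent criteria in [BCC20]. That paper compares performance numerically, at a fixed horizon. It leaves open why the learning strategy sometimes beats the known-parameter one.

2) *Equilibrium portfolios and hedging demand.* Basak and Chabakauri [BC10] split the equilibrium portfolio into myopic and hedging parts. They represent anticipated gains under a hedge-neutral measure, whose discrete-time counterpart is signed in general [Sch95]. Lemma 3.1 is a robust version of their representation. Equilibria with Bayesian learning are studied in [GLX23] and [CT26]. The latter shows, for a two-valued drift, that the investor trades too much from her initial point of view.

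3) *Anticipation of learning without the game between selves.* Explicit Gaussian solutions show that expected future learning changes current positions [BGP19]. Pre-commitment mean-variance problems with a prior are solved in [DNP18, BMa26].

To our knowledge, none of these works gives a long-horizon limit, under the true law, for sub-game perfect adaptive robust strategies. No closed form is available here. The anticipated gain solves a recursion with signed kernels, and nature's choice makes these kernels merely measurable in the state. The key step is a maximum-norm bound for their products that is uniform in the horizon (Proposition 3.5). It builds on Fourier and parametrix methods for difference schemes [Tho65, Wid66, DS14]. The constrained case uses the method of Barles and Souganidis [BS91].

Section 2 sets up the problem, and Section 3 proves the main theorem. Section 4 applies it to Gaussian and log-normal markets. Section 5 treats constraints, and Section 6 lists what remains open.

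## 2. Mean-variance problem with model uncertainty and learning

Let $Z_1,Z_2,\dots$ be observed i.i.d. random vectors with density $p_{\theta^*}$. The unknown parameter $\theta^*$ lies in a compact subset $\Theta$ of a Euclidean space. There is a bank account with rate $r$, and there are $k$ risky assets with excess returns $R(Z_t)$. We fix a statistic $h(z)\in\mathbb R^d$ and put
$$
m_\theta=\mathbb E_\theta R,\qquad \Sigma_\theta=\operatorname{Cov}_\theta(R),\qquad \eta_\theta=\mathbb E_\theta h .
$$
Let $X_t$ be the wealth in excess of the bank-account investment, in time-$T$ money. Let $a_t\in A$ be $(1+r)^{T-t-1}$ times the amounts held in the risky assets, where $A\subset\mathbb R^k$ is closed and non-empty. Then
$$
X_{t+1}=X_t+a_t\cdot R(Z_{t+1}),\qquad S_{t+1}=S_t+h(Z_{t+1}),\qquad X_0=0,\quad S_0=0 .
$$
The criterion is $\mathbb EX_T-\gamma\operatorname{Var}X_T$, with $\gamma>0$ fixed. The point estimator is $\pi_t(S_t)$, where $\pi_t(x)=\Pi(x/\max(t,1))$ for a given map $\Pi$. The confidence region is $\tau(t,S_t)$. Our standing assumptions are:

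- **(A1)** Each $\Sigma_\theta$ is positive definite. For some $\varepsilon>0$, with $\omega=(1+|R|)e^{\varepsilon|h|}$,
$$
\int\omega^4p_\theta\,dz\le C,\qquad \int\omega^4|p_\theta-p_{\theta'}|\,dz\le C|\theta-\theta'|,\qquad\theta,\theta'\in\Theta .
$$
- **(A2)** The map $\Pi:\mathbb R^d\to\Theta$ is Lipschitz, and $\Pi(\eta_\theta)=\theta$. The set $\tau(t,x)\subset\Theta$ is non-empty, compact and Borel measurable in $x$. It lies within distance $C(t+1)^{-1/2}$ of $\pi_t(x)$.

Assumption (A2) allows any fixed confidence level, as well as $\tau(t,x)=\{\pi_t(x)\}$. Throughout, constants may change from line to line. They never depend on $T$ or on the strategies.

A pair of strategies consists of Borel maps $\varphi_t(x)\in A$ and $\psi_t(x)\in\tau(t,x)$. Under such a pair the investor holds $\varphi_t(S_t)$, and $Z_{t+1}$ is drawn from $p_{\psi_t(S_t)}$. Let $J_t(x;a,\theta)$ be the mean minus $\gamma$ times the variance of $X_T-X_t$ when $S_t=x$, the choice $(a,\theta)$ is made at time $t$, and $(\varphi,\psi)$ is used afterwards.

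**Definition 2.1.** The pair $(\varphi,\psi)$ is *sub-game perfect* if, for $t=T-1,\dots,0$ and all $x$,
$$
\varphi_t(x)\in\operatorname*{argmax}_{a\in A}\min_{\theta\in\tau(t,x)}J_t(x;a,\theta),\qquad 
\psi_t(x)\in\operatorname*{argmin}_{\theta\in\tau(t,x)}J_t(x;\varphi_t(x),\theta).
$$

This is the backward construction used in [BCC20]. Taking $\tau\equiv\Theta$ instead gives the *strong robust* strategy, and $\tau\equiv\{\theta^*\}$ gives the *known-parameter* strategy. For $A=\mathbb R^k$ the latter is the constant $\Sigma_{\theta^*}^{-1}m_{\theta^*}/(2\gamma)$. Its expected profit is $TL(\theta^*)$ and its criterion is $TL(\theta^*)/2$, where
$$
L(\theta)=\frac{1}{2\gamma}\,m_\theta^\top\Sigma_\theta^{-1}m_\theta .
$$

**Remark 2.2.** The setting differs from the example in [BCC20] in three ways.

1. Controls are amounts of money, not finitely many proportions of wealth.
2. The estimator is projected onto $\Theta$ once, not at every step of its recursion.
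3. Strategies do not depend on wealth. Since the criterion is translation equivariant, this only excludes using wealth to break ties.

For a sub-game perfect pair, put $V_t(x)=J_t(x;\varphi_t(x),\psi_t(x))$. Let $g_t(x)$ be the corresponding mean of $X_T-X_t$, the *anticipated gain*. We set $g_T=V_T=0$.

**Lemma 2.3.** *Sub-game perfect pairs exist. For each of them, $\varphi_t$, $g_t$ and $V_t$ are bounded Borel functions, and*
$$
J_t(x;a,\theta)=J_t(x;0,\theta)+a\cdot m_\theta-\gamma a^\top\Sigma_\theta a-2\gamma\,a\cdot\operatorname{Cov}_\theta\big(R,g_{t+1}(x+h)\big), \tag{2.1}
$$
$$
g_t(x)=\mathbb E_{\psi_t(x)}\big[\varphi_t(x)\cdot R+g_{t+1}(x+h)\big]. \tag{2.2}
$$

*Proof.* Suppose that $g_{t+1}$ and $V_{t+1}$ are bounded and Borel. As in [BCC20], the law of total variance gives
$$
J_t(x;a,\theta)=\mathbb E_\theta[a\cdot R+V_{t+1}(x+h)]-\gamma\operatorname{Var}_\theta\big(a\cdot R+g_{t+1}(x+h)\big),
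$$
which implies (2.1). This function is Borel in $x$ and, by (A1), continuous in $(a,\theta)$. It is bounded for bounded $a$ and tends to $-\infty$ uniformly as $|a|\to\infty$. Hence all maximizers lie in a ball independent of $x$. The measurable maximum theorem [AB06, Theorem 18.19] provides Borel $\varphi_t$ and $\psi_t$. Equation (2.2) is the tower property, and $g_t,V_t$ are again bounded and Borel. ∎

## 3. Long-horizon behavior of sub-game perfect strategies

In this section $A=\mathbb R^k$, and $(\varphi,\psi)$ is any sub-game perfect pair with horizon $T$. Define the minimal signed martingale density, and the mean of $h$ under it, by
$$
q_\theta=\big(1-m_\theta^\top\Sigma_\theta^{-1}(R-m_\theta)\big)p_\theta,\qquad b(\theta)=\int h\,q_\theta\,dz .
$$
Let $\Phi_\rho$, $\rho\ge0$, be the flow on $\mathbb R^d$ of
$$
\dot c=b(\Pi(c))-c. \tag{3.1}
$$
It describes, in logarithmic time, how the sample mean of $h$ would move if the data came from $q$. We assume that, for some $\beta\in(0,1/2]$ and some number $L_\infty$:

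- **(A3)** $\big|\int e^{\mathrm i\xi\cdot h}q_\theta\,dz\big|\le(1+|\xi|^2)^{-\beta}$ for all $\xi\in\mathbb R^d$ and $\theta\in\Theta$.
- **(A4)** $L(\Pi(\Phi_\rho(c)))=L_\infty+O(e^{-\beta\rho})$, uniformly for $c$ in bounded sets.

Both conditions concern only the market and the estimator. They are verified in Section 4. Put
$$
u(s,c)=\int_s^1L\big(\Pi(\Phi_{\log(s'/s)}(c))\big)\,ds'\quad(0<s\le1),\qquad u(0,c)=L_\infty .
$$
By (A4), uniformly for $c$ in bounded sets,
$$
|u(s,c)-L_\infty|\le Cs^\beta . \tag{3.2}
$$

### 3.1 A linear equation for the anticipated gain

**Lemma 3.1.** *There are Borel functions $f_t$ and $k_t$ such that*
$$
g_t=f_t+K_tg_{t+1},\qquad K_tw(x):=\int w(x+h(z))\,k_t(x,z)\,dz,
$$
*where $\int k_t(x,z)\,dz=1$ and*
$$
|f_t(x)-L(\pi_t(x))|+\int e^{\varepsilon|h|}\,\big|k_t(x,\cdot)-q_{\pi_t(x)}\big|\,dz\le C(t+1)^{-1/2}. \tag{3.3}
$$

*Proof.* By Danskin's theorem, the superdifferential of the concave function $a\mapsto\min_\theta J_t(x;a,\theta)$ is the convex hull of the gradients $\nabla_aJ_t$ at the minimizing $\theta$. So there is a probability $\Lambda$ on $\tau(t,x)$, with at most $k+1$ atoms, for which $\int\nabla_aJ_t(x;\varphi_t(x),\theta)\,\Lambda(d\theta)=0$. Minimizing the norm of this integral over atoms and weights, we may take $\Lambda$ Borel in $x$.

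Let $\bar m$ and $\bar\Sigma$ be the $\Lambda$-averages of $m_\theta$ and $\Sigma_\theta$. By (2.1),
$$
\bar\Sigma\varphi_t(x)+\int\operatorname{Cov}_\theta\big(R,g_{t+1}(x+h)\big)\Lambda(d\theta)=\frac{\bar m}{2\gamma}. \tag{3.4}
$$
Write $\psi=\psi_t(x)$ and substitute (3.4) into (2.2). This gives the equation, with
$$
f_t(x)=\frac{m_\psi^\top\bar\Sigma^{-1}\bar m}{2\gamma},\qquad 
k_t(x,\cdot)=p_\psi-m_\psi^\top\bar\Sigma^{-1}\int(R-m_\theta)\,p_\theta\,\Lambda(d\theta).
$$
Every parameter appearing here is within $C(t+1)^{-1/2}$ of $\pi_t(x)$. Thus (A1) yields (3.3). ∎

We will use nothing else about these kernels. In particular, we need not identify nature's strategy.

### 3.2 Uniform stability

Let $\nu_\theta$ be the image of $q_\theta\,dz$ under $h-b(\theta)$. It is a signed measure with mass one and mean zero. For a signed measure $\Gamma$, put $D_e\Gamma=\Gamma*\delta_e-\Gamma$ and
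$$
\|\Gamma\|_{(n)}=\int\Big(1+\frac{|y|^2}{n+1}\Big)|\Gamma|(dy).
$$

**Lemma 3.2.** *Let $\Gamma=\nu_{\theta_1}*\dots*\nu_{\theta_n}$, with $\Gamma=\delta_0$ if $n=0$. For $|e|,|e'|\le1$,*
$$
\|\Gamma\|_{(n)}\le C,\qquad\|D_e\Gamma\|_{(n)}\le\frac C{\sqrt{n+1}},\qquad\|D_eD_{e'}\Gamma\|_{(n)}\le\frac C{n+1},\qquad|\Gamma|(\mathbb R^d)\le1+\frac{C}{(n+1)^{1/8}}.
$$

*Proof.* It suffices to treat $n\ge n_0$ for a fixed large $n_0$. Put $\widehat F(\xi)=\prod_i\widehat\nu_{\theta_i}(\xi/\sqrt n)$ and $N=2d+2$. We have $|\nabla\widehat\nu_\theta(\xi)|\le C|\xi|$, and the higher derivatives are bounded. By the Leibniz rule and (A3), all derivatives of $\widehat F$ of order at most $N$ are bounded by
$$
C(1+|\xi|)^N(1+|\xi|^2/n)^{-\beta(n-N)}\le C(1+|\xi|)^{-2d-5}.
$$
The last inequality holds for large $n_0$, because $(1+|\xi|^2/n)^n$ increases with $n$.

By Fourier inversion, $\Gamma$ has a density $n^{-d/2}F(y/\sqrt n)$ with
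$$
|F(y)|+|\nabla F(y)|+|\nabla^2F(y)|\le C(1+|y|)^{-2d-2}.
$$
The first three bounds follow.

Let $W_i=\int yy^\top\nu_{\theta_i}(dy)$, and let $W$ be the average of the $W_i$. Expanding (A3) at zero gives $W_i\ge2\beta I$. Also $|\widehat\nu_{\theta_i}(\xi)-e^{-\xi^\top W_i\xi/2}|\le C|\xi|^3$, and both terms have modulus at most one. Telescoping the product gives
$$
|\widehat F(\xi)-e^{-\xi^\top W\xi/2}|\le C\min\{|\xi|^3n^{-1/2},(1+|\xi|)^{-2d-5}\}\le Cn^{-1/4}(1+|\xi|)^{-d-1}.
$$
So $F\ge-Cn^{-1/4}$. Combined with the decay of $F$, this gives $F^-(y)\le Cn^{-1/8}(1+|y|)^{-d-1}$. Finally, $|\Gamma|(\mathbb R^d)=1+2\int F^-$. ∎

For a function $w$, let $\|w\|$ be its supremum norm, and put
$$
\Delta_ew=w(\cdot+e)-w,\qquad [w]=\sup_{|e|\le1}\|\Delta_ew\| .
$$
Then $|w(x+y)-w(x)|\le(1+|y|)[w]$. No continuity of $w$ is implied.

Given $j\ge1$ and $x\in\mathbb R^d$, we define the *characteristic* from $(j,x)$ and its associated measures by
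$$
x_j=x,\qquad\theta_i=\pi_i(x_i),\qquad x_{i+1}=x_i+b(\theta_i),\qquad\Gamma_i=\nu_{\theta_j}*\dots*\nu_{\theta_{i-1}} .
$$
By (3.3), (A1) and (A2),
$$
|f_i(x_i+y)-L(\theta_i)|+\int e^{\varepsilon|h|}|k_i(x_i+y,\cdot)-q_{\theta_i}|\,dz\le\frac C{\sqrt i}\Big(1+\frac{|y|}{\sqrt i}\Big). \tag{3.5}
$$

**Lemma 3.3.** *Suppose that bounded Borel functions satisfy $w_i=\tilde f_i+K_iw_{i+1}$ for $j\le i<N$. Then, for every $e$,*
$$
w_j(x+e)=\int w_N(x_N+e+y)\,\Gamma_N(dy)+\sum_{i=j}^{N-1}\int\big(\tilde f_i(x_i+e+y)+r_i(e+y)\big)\Gamma_i(dy), \tag{3.6}
$$
*where*
$$
r_i(y)=\int\big(w_{i+1}(x_i+y+h)-w_{i+1}(x_i+y)\big)\big(k_i(x_i+y,\cdot)-q_{\theta_i}\big)dz .
$$
*Moreover, $|r_i(y)|\le Ci^{-1/2}(1+|y|/\sqrt i)\,[w_{i+1}]$.*

*Proof.* Both $k_i$ and $q_{\theta_i}$ have mass one. Therefore
$$
w_i(x_i+y)=\int w_{i+1}(x_{i+1}+y+y')\,\nu_{\theta_i}(dy')+\tilde f_i(x_i+y)+r_i(y).
$$
Iteration gives (3.6), and (3.5) gives the bound. ∎

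Write $K_{j,N}=K_j\cdots K_{N-1}$, with $K_{N,N}$ the identity.

**Lemma 3.4.** *If $1\le j\le N\le\min(2j,T)$ and $w$ is bounded and Borel, then*
$$
\|K_{j,N}w\|\le C\|w\|,\qquad[K_{j,N}w]\le\frac{C\|w\|}{\sqrt{N-j+1}},\qquad1+[g_j]\le C(1+[g_N]).
$$

*Proof.* Subtract (3.6) at $e=0$ from (3.6) at $|e|\le1$, and use Lemma 3.2. We obtain
$$
y_j\le Cz_j+\frac C{\sqrt N}\sum_{i=j+1}^{N}\frac{y_i}{\sqrt{i-j}}
$$
in two cases:

- $y_i=[K_{i,N}w]$ and $z_i=(N-i+1)^{-1/2}\|w\|$;
- $y_i=1+[g_i]$ and $z_i=1+[g_N]$.

In the second case we leave the difference on $g_N$ in the first integral. In the sum we use (3.5) and the fact that $D_e\Gamma_i$ annihilates the constant $L(\theta_i)$.

Substitute the inequality into itself once. Since $\sum_{j<i<l}(i-j)^{-1/2}(l-i)^{-1/2}\le C$, we get $y_j\le Cz_j+CN^{-1}\sum_{l>j}y_l$ in both cases. Gronwall's lemma gives
$$
y_j\le Cz_j+CN^{-1}\sum_{l>j}z_l\le Cz_j .
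$$
This proves the last two bounds. The first follows from the second and (3.6) at $e=0$. ∎

Iterating Lemma 3.4 loses a constant factor each time the time index doubles, and hence a power of $T$ in total. That is too much to control the early trades. The next result removes the loss.

**Proposition 3.5.** *For all $0\le j\le N\le T$ and all bounded Borel $w$,*
$$
\|K_{j,N}w\|\le C\|w\|,\qquad[K_{j,N}w]\le C\big((j+1)^{-1/2}+(N-j+1)^{-1/2}\big)\|w\| .
$$

*Proof.* The second bound follows from the first and Lemma 3.4. Put $w_i=K_{i,N}w$ and $M_n=\max_{n\le i\le N}\|w_i\|$. We claim that, for $n\ge n_0$ and $12n\le N$,
$$
M_n-M_{2n}\le Cn^{-1/26}(\log n)\,M_n . \tag{3.7}
$$
This suffices. The coefficients in (3.7) are summable along $n,2n,4n,\dots$, and they are at most $1/2$ if $n_0$ is large. The last four doublings are covered by Lemma 3.4. Each of the first $n_0$ operators is bounded by (3.3).

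To prove (3.7), normalize $M_n=1$ and put $\delta=(\log n)/n$. Lemma 3.4 gives $[w_i]\le Cn^{-1/2}$ for $n\le i\le6n$. Taking second differences in (3.6) between times $j$ and $2j$, we find
$$
\|\Delta_e\Delta_{e'}w_j\|\le\frac Cn+\frac Cn\sum_{i=j}^{2j-1}\frac1{i-j+1}\le C\delta,\qquad n\le j\le3n,\quad|e|,|e'|\le1. \tag{3.8}
$$

Let $l=\lceil n^{12/13}\rceil$ and $n\le j_0\le2n$, and suppose that $M_{j_0}>M_{j_0+l}$. After changing the sign of $w$ if necessary, there are $j\in[j_0,j_0+l)$ and $x$ with $w_j(x)\ge M_{j_0}-\delta$. For $|e|\le1$, both $\Delta_ew_j(x)$ and $\Delta_{-e}w_j(x)$ are at most $\delta$. Their sum is $-\Delta_e\Delta_{-e}w_j(x)$, so $|\Delta_ew_j(x)|\le C\delta$.

We now follow the characteristic from this near-maximum. Let $j\le i\le j+l$, and note that $j+l\le3n$. By (3.6), Lemma 3.2 and (3.8),
$$
\Delta_ew_j(x)=\int\Delta_ew_i(x_i+y)\,\Gamma_i(dy)+O(\sqrt l/n)=\Delta_ew_i(x_i)+O(\delta\sqrt l).
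$$
Using (3.8) again, $|\Delta_ew_i(x_i+y)|\le C\delta(\sqrt l+|y|)$ for all $y$. Together with (3.5), this improves the remainder bound to
$$
|r_i(y)|\le Cn^{-1/2}\big(1+|y|/\sqrt n\big)\,\delta\,(\sqrt l+|y|),\qquad j\le i<j+l .
$$
Apply (3.6) between $j$ and $j+l$, and use the last bound of Lemma 3.2:
$$
M_{j_0}-\delta\le w_j(x)\le(1+Cl^{-1/8})M_{j_0+l}+Cl^{3/2}n^{-1/2}\delta .
$$
Thus $M_{j_0}-M_{j_0+l}\le Cn^{-3/26}\log n$, and this also holds trivially when $M_{j_0}=M_{j_0+l}$. Summing over at most $n^{1/13}+1$ consecutive blocks proves (3.7). ∎

### 3.3 The limit of the wealth process

We can now prove the main theorem. The strategy $\varphi$ is run in the true market, and $\|\cdot\|_p$ denotes the norm of $L^p(\mathbb P_{\theta^*})$.

**Theorem 3.6.** *Let $A=\mathbb R^k$ and assume (A1)–(A4). There are $C,\alpha>0$ such that, for every $T$, every sub-game perfect pair and every $\theta^*\in\Theta$,*
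$$
\max_{0\le t\le T}\Big\|\frac{X_t}T-\big(L_\infty-u(t/T,\eta_{\theta^*})\big)\Big\|_2\le CT^{-\alpha}. \tag{3.9}
$$
*In particular, $X_T/T\to L_\infty$ whatever $\theta^*$ is. If $m_{\theta^*}\ne0$, there is also $c>0$ such that $\operatorname{Var}_{\theta^*}(X_T)\ge cT$ for all large $T$.*

*Proof.* Write $\eta=\eta_{\theta^*}$ and $\varrho_t=\max_{\theta\in\tau(t,S_t)}|\theta-\theta^*|$. By (A1) and (A2),
$$
\|S_t/t-\eta\|_4\le Ct^{-1/2}\quad(t\ge1),\qquad\|\varrho_t\|_4\le C(t+1)^{-1/2}. \tag{3.10}
$$

*Step 1: late times.* Since $g_T=0$, iterating Lemma 3.4 gives a constant $B\ge1$ such that
$$
1+[g_t]\le C(T/t)^B,\qquad 1\le t\le T. \tag{3.11}
$$
We allow $B$ to increase during this step. Apply (3.6) between $t$ and $T$, along the characteristic from $(t,x)$. By (3.5) and (3.11),
$$
\Big|g_t(x)-\sum_{i=t}^{T-1}L(\theta_i)\Big|\le C\sqrt T\,(T/t)^B .
$$

The points $c_i=x_i/i$ satisfy $c_{i+1}=c_i+(b(\Pi(c_i))-c_i)/(i+1)$. This is Euler's scheme for (3.1) on the grid $\log(i/t)$, with local errors at most $C(1+|c_t|)i^{-2}$. The vector field is Lipschitz, so
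$$
|c_i-\Phi_{\log(i/t)}(c_t)|\le C(1+|c_t|)(i/t)^B/t .
$$
Replacing the sum by an integral, we obtain
$$
|g_t(x)-Tu(t/T,x/t)|\le C(1+|x|/t)\sqrt T\,(T/t)^B. \tag{3.12}
$$
The Lipschitz constant of $u(s,\cdot)$ is bounded by a constant times a power of $1/s$. So (3.10) and (3.12) give
$$
\|g_t(S_t)-Tu(t/T,\eta)\|_2\le C\sqrt T\,(T/t)^B. \tag{3.13}
$$

*Step 2: early times.* Fix $B$, and put $N=\lceil T^{1-1/(4B)}\rceil$ and $\alpha=\beta/(4B)\le1/8$. Let $C_1\ge1$ bound both $\int e^{\varepsilon|h|}|k_t|\,dz$ and $\|e^{\varepsilon|h(Z_1)|}\|_4$. Define $C_2$ by $\varepsilon C_2=1+2\log C_1$.

Split $g_N-TL_\infty=w'+w''$, where $w'$ is the restriction to $\{|x|\le C_2N\}$. By (3.2) and (3.12), $\|w'\|\le CT^{1-\alpha}$. By Proposition 3.5, $\|w''\|\le CT$. The operators $K_t$ preserve constants, so for $t\le N$,
$$
g_t=TL_\infty+w'_t+K_{t,N}w'',\qquad w'_t:=K_{t,N}w'+\sum_{i=t}^{N-1}K_{t,i}f_i .
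$$
The $f_i$ are uniformly bounded and $N\le2T^{1-\alpha}$. Hence Proposition 3.5 yields
$$
\|w'_t\|\le CT^{1-\alpha}\quad(t\le N),\qquad[w'_t]\le CT^{1-\alpha}(t+1)^{-1/2}\quad(t\le N/2).
$$

Next, $|w''(x)|\le CTe^{\varepsilon|x|-\varepsilon C_2N}$, and therefore
$$
|K_{t,N}w''(x)|\le CT\,C_1^Ne^{\varepsilon|x|-\varepsilon C_2N}.
$$
At $x=S_i$ with $i\le N$, the right side has $L^4$ norm at most $CTe^{-N}\le C$.

Combining these estimates with (3.2) and (3.13) gives
$$
\|g_t(S_t)-Tu(t/T,\eta)\|_2\le CT^{1-\alpha},\qquad0\le t\le T. \tag{3.14}
$$
They also give variables $G_t\ge1$, depending only on $S_t$, such that for all $y$ and all $t<T$,
$$
|g_{t+1}(S_t+y)-g_{t+1}(S_t)|\le G_te^{\varepsilon|y|},\qquad\|G_t\|_4\le CT^{1-\alpha}(t+1)^{-1/2}. \tag{3.15}
$$
For $t+1>N/2$ we used (3.11) here, which allows $G_t\le CT^{1/4}$. For $t\ge T/2$ it allows $G_t\le C$.

*Step 3: realized wealth.* Put $Y_t=X_t+g_t(S_t)$ and
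$$
\zeta_t(z)=\varphi_t(S_t)\cdot R(z)+g_{t+1}(S_t+h(z))-g_{t+1}(S_t).
$$
By (3.4) and (3.15), $|\varphi_t(S_t)|\le CG_t$, so $|\zeta_t|\le CG_t\omega$. By (2.2), $Y_{t+1}-Y_t=\mathsf m_t+\mathsf d_t$, where
$$
\mathsf m_t=\zeta_t(Z_{t+1})-\int\zeta_t\,p_{\theta^*}dz,\qquad\mathsf d_t=\int\zeta_t\,(p_{\theta^*}-p_{\psi_t(S_t)})\,dz .
$$
The $\mathsf m_t$ are martingale differences under $\mathbb P_{\theta^*}$, and $|\mathsf d_t|\le CG_t\varrho_t$. By (3.10) and (3.15),
$$
\|\mathsf m_t\|_2^2\le\frac{CT^{2-2\alpha}}{t+1},\qquad\|\mathsf d_t\|_2\le\frac{CT^{1-\alpha}}{t+1}.
$$
Hence $\|Y_t-Y_0\|_2\le CT^{1-\alpha}\log(2T)$. Since $X_t=Y_t-Y_0+g_0(0)-g_t(S_t)$, estimate (3.14) proves (3.9) with a smaller $\alpha$.

*Step 4: variance.* Let $t\ge T/2$, so that $|\zeta_t|\le C\omega$. Equation (3.4) says that $\int\operatorname{Cov}_\theta(R,\zeta_t)\Lambda(d\theta)=\bar m/(2\gamma)$. Therefore, with $S_t$ held fixed,
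$$
\operatorname{Cov}_{\theta^*}(R,\zeta_t)=m_{\theta^*}/(2\gamma)+O(\varrho_t).
$$
If $m_{\theta^*}\ne0$, the Cauchy–Schwarz inequality gives $\|\mathsf m_t\|_2^2\ge c_1>0$ for large $T$.

Let $\mathsf M$ and $\mathsf D$ be the sums of $\mathsf m_t$ and $\mathsf d_t$ over the last $n\le T/2$ periods. Then $X_T=Y_{T-n}+\mathsf M+\mathsf D$, and $\mathsf M$ is uncorrelated with $Y_{T-n}$. Thus
$$
\sqrt{\operatorname{Var}_{\theta^*}X_T}\ge\frac{\operatorname{Cov}_{\theta^*}(X_T,\mathsf M)}{\|\mathsf M\|_2}\ge\|\mathsf M\|_2-\|\mathsf D\|_2\ge\sqrt{c_1n}-\frac{Cn}{\sqrt T}.
$$
Taking $n=\lfloor\delta T\rfloor$ with $\delta$ small completes the proof. ∎

**Corollary 3.7.** *In the setting of Theorem 3.6, suppose that $L_\infty=0$ and $m_{\theta^*}\ne0$. Then there is $c>0$ such that, for large $T$, every sub-game perfect adaptive robust strategy satisfies*
$$
\mathbb E_{\theta^*}X_T-\gamma\operatorname{Var}_{\theta^*}X_T\le-cT .
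$$
*The strong robust strategy holds only the bank account, and its criterion is $0$.*

*Proof.* The inequality follows from Theorem 3.6. By (A4) and compactness, $m_\theta=0$ for some $\theta\in\Theta$. Take $\tau\equiv\Theta$ and suppose that $g_{t+1}=V_{t+1}=0$. By (2.1), $\min_\theta J_t(x;a,\theta)$ is negative for $a\ne0$ and zero for $a=0$. Hence $\varphi_t=0$ and $g_t=V_t=0$, and backward induction applies. ∎

The missing profit is not caused by lack of information. By (3.10), the myopic rule $a_t=\Sigma_{\theta}^{-1}m_\theta/(2\gamma)$, evaluated at $\theta=\pi_t(S_t)$, earns $L(\theta^*)$ per period in the limit.

## 4. Uncertain Gaussian and log-normal markets

In this section $A=\mathbb R^k$, and $\Pi$ is the maximum likelihood estimator constrained to $\Theta$. The regions $\tau$ are any that satisfy (A2), for instance the intervals and ellipsoids of [BCC20] centered at this estimator. Assumption (A1) holds for small $\varepsilon$, by differentiation of the Gaussian density.

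**Theorem 4.1.** *Let $R(Z)=h(Z)=Z\sim N(\theta,\Sigma)$, with $\Sigma$ known and positive definite. Let $\Theta$ be compact and convex, with $\theta^\top\Sigma^{-1}\theta<1$ on $\Theta$. Then (A3) and (A4) hold with $L_\infty=\min_\Theta L$. Moreover:*

*(i) The strong robust strategy has expected profit at least $L_\infty$ per period. The inequality is strict if $0\notin\Theta$ and $\theta^*$ is an interior point.*

*(ii) If $0\in\Theta$, then $X_{\lfloor sT\rfloor}/T\to-s(1-s)L(\theta^*)$ in $L^2$ for $s\in[0,1]$, and Corollary 3.7 applies to every $\theta^*\ne0$.*

*Proof.* Here $\Pi$ is the projection onto $\Theta$ in the $\Sigma^{-1}$ metric. The squared modulus in (A3) is
$$
\big(1+(\theta\cdot\xi)^2\big)e^{-\xi^\top\Sigma\xi}\le\exp\big(-(1-\theta^\top\Sigma^{-1}\theta)\,\xi^\top\Sigma\xi\big),
$$
so (A3) holds. Since $b=0$, we have $\Phi_\rho(c)=e^{-\rho}c$. This gives (A4) with $L_\infty=L(\theta^\circ)$, where $\theta^\circ=\Pi(0)$ minimizes $L$.

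Put $a^\circ=\Sigma^{-1}\theta^\circ/(2\gamma)$. The projection inequality gives $a^\circ\cdot\theta\ge a^\circ\cdot\theta^\circ=L_\infty$ on $\Theta$, strictly at interior points if $\theta^\circ\neq0$. So $(a^\circ,\theta^\circ)$ is a saddle point of $a\cdot\theta-\gamma a^\top\Sigma a$. By backward induction, the strong robust $g_t$ and $V_t$ are constant in $x$, and the strategy is $a^\circ$. This proves (i).

If $0\in\Theta$, then $u(s,\theta^*)=\int_s^1L(s\theta^*/s')\,ds'=s(1-s)L(\theta^*)$, which proves (ii). ∎

In case (ii), an investor who enters at time $sT$, with all the earlier data, earns the fraction $s$ of the known-parameter profit over her remaining horizon. She approaches that profit only if her data record is much longer than her horizon.

We turn to the market of [BCC20], where $R(z)=e^z-1-r$ and $Z\sim N(\mu,\sigma^2)$. Put
$$
D=\mu+\frac{\sigma^2}2-\log(1+r),\qquad\lambda=\frac{1-e^{-D}}{e^{\sigma^2}-1}.
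$$
Direct computation gives
$$
m_\theta=(1+r)(e^D-1),\qquad L=\frac{(1-e^{-D})^2}{2\gamma(e^{\sigma^2}-1)},\qquad q_\theta=(1+\lambda)\,p_{(\mu,\sigma^2)}-\lambda\,p_{(\mu+\sigma^2,\sigma^2)} .
$$
The quantity $|\lambda|\sigma$ is at most the absolute one-period Sharpe ratio.

***Case I.*** The variance is known, $\Theta=[\underline\mu,\overline\mu]$ and $h(z)=z$. The estimator $\widehat\mu=\Pi(c_1)$ is the point of $\Theta$ nearest to $c_1$.

***Case II.*** Both parameters are unknown, $\Theta=[\underline\mu,\overline\mu]\times[\underline\sigma^2,\overline\sigma^2]$ with $\underline\sigma>0$, and $h(z)=(z,z^2)$. We have $\Pi(c)=(\widehat\mu,\widehat\sigma^2)$, where $\widehat\mu$ is as before and $\widehat\sigma^2$ is the point of $[\underline\sigma^2,\overline\sigma^2]$ nearest to $\tilde c_2=c_2-2c_1\widehat\mu+\widehat\mu^2$. This map is Lipschitz, because $\nabla\tilde c_2=(-2\widehat\mu,1)$.

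**Theorem 4.2.** *In Case I, assume that $\sigma^2\lambda(1+\lambda)<1$ on $\Theta$. In Case II, assume that $\sigma\le1/4$ and $|\lambda|\sigma\le1/4$ on $\Theta$. Then (A3) and (A4) hold with*
$$
L_\infty=L(\theta^\circ),\qquad\theta^\circ\in\operatorname*{argmin}_{\theta\in\Theta}|m_\theta| .
$$

*Proof.* *Assumption (A3).* In Case I the squared modulus is
$$
e^{-\sigma^2\xi^2}\big(1+2\lambda(1+\lambda)(1-\cos(\sigma^2\xi))\big)\le\exp\big(-\sigma^2\xi^2\,[1-\sigma^2(\lambda(1+\lambda))^+]\big),
$$
which suffices.

In Case II we may replace $h$ by $(z',z'^2)$ with $z'=(z-\mu)/\sigma$, since this affine change is uniformly invertible. The transform is then $P(\xi)\big(1-\lambda(e^w-1)\big)$, where
$$
P(\xi)=(1-2\mathrm i\xi_2)^{-1/2}\exp\Big(-\frac{\xi_1^2}{2(1-2\mathrm i\xi_2)}\Big),\qquad w=\frac{\mathrm i\sigma(\xi_1+\sigma\xi_2)}{1-2\mathrm i\xi_2}.
$$
Put $(y_1,y_2)=(\xi_1,2\xi_2)/\sqrt{1+4\xi_2^2}$ and $y=y_1+\sigma y_2/2$. Then $|w|=\sigma|y|$, $\operatorname{Re}w=-\sigma yy_2$, and
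$$
|P|^2=\sqrt{1-y_2^2}\;e^{-y_1^2}\le e^{-y_1^2-y_2^2/2},\qquad|P|^{-4}\ge1+|\xi|^2 .
$$
We use $|e^w-1|\le|w|e^{|w|}$ and $|e^w-1-w|\le|w|^2e^{|w|}/2$, then $|y|/2\le(1+y^2)/4$, and finally $|y|\le|y_1|+|y_2|/8$. These give
$$
|1-\lambda(e^w-1)|^2\le1+\frac{|yy_2|}2+\frac{y^2e^{|y|/2}}8\le e^{(|yy_2|+y^2)/2}\le e^{\frac{13}{16}(y_1^2+y_2^2/2)} .
$$
The transform therefore has modulus at most $|P|^{3/16}\le(1+|\xi|^2)^{-3/64}$.

*Assumption (A4).* We treat Case II. For Case I, hold $\tilde c_2=\sigma^2$ fixed and omit its equation. With $\lambda$ and $D$ evaluated at $\Pi(c)$, the flow (3.1) reads
$$
\dot c_1=\widehat\mu-c_1-\lambda\widehat\sigma^2,\qquad\dot{\tilde c}_2=\widehat\sigma^2-\tilde c_2-\lambda\widehat\sigma^4 .
$$
At almost every time, the derivative of $\widehat\mu$ is $0$ or $-\lambda\widehat\sigma^2$, and that of $\widehat\sigma^2$ is $0$ or $-\lambda\widehat\sigma^4$. The ratio $\lambda/D$ lies between two positive constants. Hence $|\dot D|\le C|D|$, so $D$ either vanishes identically or keeps a strict sign. In the first case $L=0=L(\theta^\circ)$ along the trajectory.

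Suppose that $D>0$. Then $\widehat\mu$ and $\widehat\sigma^2$ do not increase, so $\Pi(c)$ stays at the corner $\underline\theta=(\underline\mu,\underline\sigma^2)$ once it gets there. Consider
$$
E=\max(c_1,\underline\mu)+\tfrac12\max(\tilde c_2,\underline\sigma^2)-\log(1+r)=D+(c_1-\overline\mu)^++\tfrac12(\tilde c_2-\overline\sigma^2)^+ .
$$
Until the corner is reached, $c_1>\underline\mu$ or $\tilde c_2>\underline\sigma^2$. So, for a constant $\kappa\in(0,1]$ and almost every such time,
$$
\dot E\le-(E-D)-\kappa D\le-\kappa E .
$$

- If $D(\underline\theta)\le0$, the corner is never reached and $D$ decays exponentially. Then $m$ vanishes somewhere on $\Theta$, and $L(\theta^\circ)=0$.
- If $D(\underline\theta)>0$, then $\theta^\circ=\underline\theta$. Since $E\ge D(\underline\theta)$, the corner is reached in a time that is bounded for bounded initial points.

The case $D<0$ is the same, with minima and the opposite corner. ∎

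**Example 4.3.** Take the Case I data of [BCC20]: $r=0.0003846$, $\sigma=0.0166$, $\Theta=[0.000192,\,0.0096]$ and $\mu^*=0.00192$. Then $\sigma^2\lambda(1+\lambda)<0.33$ on $\Theta$, and $D(\underline\mu)<0<D(\mu^*)$. Corollary 3.7 applies. For large $T$, the unconstrained adaptive robust strategy has criterion at most $-cT$, while the strong robust strategy has criterion $0$. This does not contradict the experiments in [BCC20], which use constrained positions and $T=52$.

**Example 4.4.** In Case II take $r=0$, $\mu\in[0.002,\,0.004]$ and $\sigma\in[0.02,\,0.04]$. Theorem 4.2 applies. The point $\theta^\circ$ has the lowest mean, but also the lowest volatility. For $\mu^*=0.0025$ and $\sigma^*=0.035$,
$$
2\gamma L_\infty\approx0.0121,\qquad2\gamma L(\theta^*)\approx0.0079 .
$$
So, with probability tending to one, the learning investor ends with more wealth than the investor who knows $\theta^*$. This is a rigorous instance, for terminal wealth, of the effect reported in [BCC20]. It does not compare variances. The flow also moves $\widehat\sigma^2$ very slowly here, so the example says nothing about practical horizons.

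## 5. Constrained portfolios

Let $A$ be compact and convex. At horizon $T$ the investor uses a compact set $A_T\subset A$, where $A_T\to A$ in the Hausdorff distance. This includes finite grids with vanishing mesh. In place of (A3) and (A4) we assume:

- **(A5)** $|p_{\theta'}-p_\theta|\le C|\theta'-\theta|\,p_\theta$ for all $\theta,\theta'$. On the common support, $R$ and $h$ are bounded, and $|\Sigma_\theta^{-1/2}m_\theta|\,|\Sigma_\theta^{-1/2}(R-m_\theta)|\le\vartheta$ for a constant $\vartheta<1$.

For $p\in\mathbb R^d$, define
$$
a(\theta,p)=\operatorname*{argmax}_{a\in A}\big\{a\cdot m_\theta-\gamma\operatorname{Var}_\theta(a\cdot R+p\cdot h)\big\},\qquad H(\theta,p)=p\cdot\eta_\theta+m_\theta\cdot a(\theta,p),
$$
and consider the equation
$$
\partial_sv+H\big(\Pi(x/s),\nabla_xv\big)=0\quad\text{on }(0,1)\times\mathbb R^d,\qquad v(1,\cdot)=0. \tag{5.1}
$$
Strong concavity gives $|H(\theta,p)-H(\theta',p')|\le C|p-p'|+C(1+|p|)|\theta-\theta'|$. Hence the standard comparison principle applies on each strip $[\delta,1]\times\mathbb R^d$ [Bar13]. It says that a bounded upper semicontinuous subsolution lies below a bounded lower semicontinuous supersolution if it does so at $s=1$.

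**Theorem 5.1.** *Assume (A1), (A2) and (A5). Then (5.1) has a unique bounded continuous viscosity solution $v$. For each $\theta^*$, the function $U(s)=v(s,s\eta_{\theta^*})$ extends continuously to $s=0$. For every sequence of sub-game perfect pairs,*
$$
X_{\lfloor sT\rfloor}/T\longrightarrow U(0)-U(s)\quad\text{in }L^2(\mathbb P_{\theta^*}),\qquad0\le s\le1 .
$$

*Proof.* *Step 1: the anticipated gain.* Put $v^T(t/T,x/T)=g_t(x)/T$. Since $|v^T(s,\cdot)|\le C(1-s)$, the upper and lower half-relaxed limits $\overline v$ and $\underline v$ are bounded and vanish at $s=1$.

Let $\chi$ be smooth, and let $\overline v-\chi$ have a strict local maximum at $(s,x)$, with $0<s<1$. Put $p=\nabla_x\chi(s,x)$ and $\theta=\Pi(x/s)$. Along a subsequence, there are points $(t/T,x_T/T)\to(s,x)$ that maximize $v^T-\chi$ on a fixed neighborhood, up to an error $T^{-2}$. As $h$ is bounded, uniformly in $z$,
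$$
g_{t+1}(x_T+h(z))-g_t(x_T)=\partial_s\chi(s,x)+p\cdot h(z)-E_T(z)+o(1),\qquad E_T\ge0. \tag{5.2}
$$

Let $e_T=\mathbb E_\theta E_T$, which need not be bounded in $T$. By (A2) and (A5), $p_{\theta'}/p_\theta\to1$ uniformly in $z$ and in $\theta'\in\tau(t,x_T)$. So (2.1) gives, uniformly in $a\in A$ and in these $\theta'$,
$$
J_t(x_T;a,\theta')=J_t(x_T;0,\theta')+Q(a)+o(1+e_T),
$$
where
$$
Q(a)=a\cdot m_\theta-\gamma a^\top\Sigma_\theta a-2\gamma\,a\cdot\operatorname{Cov}_\theta(R,\,p\cdot h-E_T).
$$
The term $J_t(x_T;0,\theta')$ does not involve $a$, and $Q$ is $C(1+e_T)$-Lipschitz on $A$. Thus $\varphi_t(x_T)$ maximizes $Q$ over $A$ up to $o(1+e_T)$. By strong concavity, it lies within $o(1+e_T)$ of the exact maximizer $a_Q$.

Both $a_Q$ and $a(\theta,p)$ are projections onto $A$ in the $\Sigma_\theta$ metric. Projections are non-expansive, so by (A5),
$$
|m_\theta\cdot(a_Q-a(\theta,p))|\le|\Sigma_\theta^{-1/2}m_\theta|\,\big|\Sigma_\theta^{-1/2}\operatorname{Cov}_\theta(R,E_T)\big|\le\vartheta e_T .
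$$
Inserting this and (5.2) into (2.2), we get
$$
0\le\partial_s\chi(s,x)+H(\theta,p)-(1-\vartheta)e_T+o(1+e_T).
$$
Hence $\partial_s\chi+H\ge0$ at $(s,x)$, and $\overline v$ is a subsolution. The same argument at a local minimum, with the sign of $E_T$ reversed, shows that $\underline v$ is a supersolution. Comparison gives $\overline v=\underline v=:v$ and uniqueness. It also follows that $v^T\to v$ locally uniformly on $(0,1]\times\mathbb R^d$.

*Step 2: realized wealth.* Fix $0<s_0<s\le1$, and divide $[s_0,s]$ into blocks of length $\delta$. Constants may now depend on $s_0$. For a block $[s_1,s_1+\delta]$, put $t=\lfloor s_1T\rfloor$ and $t'=\lfloor(s_1+\delta)T\rfloor$. Let $\mathbb Q$ be the law under which the data follow $\theta^*$ up to time $t$ and follow $\psi$ afterwards. With $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$, equation (2.2) gives
$$
\mathbb E_{\mathbb Q}[X_{t'}-X_t\mid\mathcal F_t]=g_t(S_t)-\mathbb E_{\mathbb Q}[g_{t'}(S_{t'})\mid\mathcal F_t]. \tag{5.3}
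$$
Under $\mathbb Q$, the drift of $S_i-i\eta_{\theta^*}$ has norm at most $C|S_i-i\eta_{\theta^*}|/i+Ci^{-1/2}$. Gronwall's lemma gives $\mathbb E_{\mathbb Q}|S_{t'}-t'\eta_{\theta^*}|\le C\sqrt T$. By Step 1, the right side of (5.3), divided by $T$, tends to $U(s_1)-U(s_1+\delta)$ in $L^1$.

By (A5) and (3.10), the relative entropy of $\mathbb P_{\theta^*}$ with respect to $\mathbb Q$ on $\mathcal F_{t'}$ is at most $C\sum_{i=t}^{t'-1}\|\varrho_i\|_2^2\le C\delta$ for large $T$. Also $|X_{t'}-X_t|\le C\delta T$. Pinsker's inequality, applied conditionally on $\mathcal F_t$, yields
$$
\limsup_{T\to\infty}\big\|T^{-1}\mathbb E_{\theta^*}[X_{t'}-X_t\mid\mathcal F_t]-U(s_1)+U(s_1+\delta)\big\|_1\le C\delta^{3/2}.
$$
These errors sum to $O(\sqrt\delta)$ over the blocks. The conditionally centered block increments are orthogonal, so their sum has $L^2$ norm at most $C\sqrt\delta\,T$. Letting $\delta\to0$, we obtain
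$$
(X_{\lfloor sT\rfloor}-X_{\lfloor s_0T\rfloor})/T\to U(s_0)-U(s)
$$
in $L^1$, and by boundedness in $L^2$. The increments of $X$ are uniformly bounded, so $U$ is Lipschitz on $(0,1]$, and we may let $s_0\to0$. ∎

**Corollary 5.2.** *Let $R(Z)=h(Z)=Z$ be scalar, with unknown mean $\theta\in[0,\overline\theta]$ and fixed variance $\sigma^2$. Let $\Pi$ be the nearest-point map, and let $A=[0,\overline a]$ with $\overline a\ge\overline\theta/(2\gamma\sigma^2)$. Under (A1), (A2) and (A5),*
$$
X_{\lfloor sT\rfloor}/T\longrightarrow\big((s-\tfrac12)^+\big)^2L(\theta^*)\quad\text{in }L^2(\mathbb P_{\theta^*}).
$$
*In particular, the long-only investor earns one quarter of the known-parameter profit.*

An admissible family is $p_\theta(z)=\frac12\big(1+3\theta z+\frac{15}4\theta^2(3z^2-1)\big)$ on $[-1,1]$, with $\overline\theta=1/5$ and $\sigma^2=1/3$.

*Proof.* For $p\ge0$ we have $H(\theta,p)=\max\{\theta p,L(\theta)\}$. This is the Hamiltonian of the deterministic control problem
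$$
\sup_{0\le\upsilon(\cdot)\le1}\int_s^1\upsilon\,L\big(\Pi(x/s')\big)\,ds',\qquad\frac{dx}{ds'}=(1-\upsilon)\,\Pi(x/s').
$$
Its value function is a bounded continuous viscosity solution of the associated Bellman equation. It is non-decreasing in $x$, so only gradients $p\ge0$ are tested. It therefore solves (5.1) and equals $v$.

If $c=x/s\in[0,\overline\theta]$, then $dc/ds=-\upsilon c/s$, and $c$ stays in that interval. Let $\ell(s)=1/4$ for $s\le1/2$, and $\ell(s)=s(1-s)$ for $s\ge1/2$. Since $L(c)=c^2/(2\gamma\sigma^2)$,
$$
\frac d{ds}\big(L(c)\ell\big)+\upsilon L(c)=L(c)\big(\ell'+\upsilon(1-2\ell/s)\big)\le0,
$$
with equality for $\upsilon=\mathbf 1_{\{s>1/2\}}$. Hence $U(s)=L(\theta^*)\ell(s)$, and Theorem 5.1 gives the claim. ∎

## 6. Concluding remarks and future research

Shrinking confidence regions do not make sub-game perfect mean-variance strategies asymptotically equivalent to the known-parameter strategy. Under (A1)–(A4), unconstrained hedging removes all leading-order dependence of the terminal profit on the true parameter. Under constraints and (A5), the limit is determined by (5.1).

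Several questions are not settled here. We have only a lower bound of order $T$ for the variance, and the constants in Theorem 3.6 are not explicit. We do not treat a fixed finite set of actions, constraints with unbounded returns, or estimators projected at every step. Finally, (A3) fails in the Gaussian market when the one-period Sharpe ratio exceeds one. The rectangle used in the Case II experiments of [BCC20] contains Sharpe ratios of that size and is not covered by Theorem 4.2.

## References

[AB06] C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*. Springer, 3rd edition, 2006.

[BaC22] E. Bayraktar and T. Chen. Nonparametric adaptive robust control under model uncertainty. arXiv:2202.10391, 2022.

[Bar13] G. Barles. An introduction to the theory of viscosity solutions for first-order Hamilton–Jacobi equations and applications. In *Lecture Notes in Math.* 2074, pages 49–109. Springer, 2013.

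[BC10] S. Basak and G. Chabakauri. Dynamic mean-variance asset allocation. *Rev. Financ. Stud.*, 23:2970–3016, 2010.

[BCC17] T. R. Bielecki, T. Chen, and I. Cialenco. Recursive construction of confidence regions. *Electron. J. Statist.*, 11(2):4674–4700, 2017.

[BCC+19] T. R. Bielecki, T. Chen, I. Cialenco, A. Cousin, and M. Jeanblanc. Adaptive robust control under model uncertainty. *SIAM J. Control Optim.*, 57(2):925–946, 2019.

[BCC20] T. R. Bielecki, T. Chen, and I. Cialenco. Time-inconsistent Markovian control problems under model uncertainty with application to the mean-variance portfolio selection. arXiv:2002.02604, 2020.

[BGP19] A. Bismuth, O. Guéant, and J. Pu. Portfolio choice, portfolio liquidation, and portfolio transition under drift uncertainty. *Math. Financ. Econ.*, 13, 2019. arXiv:1611.07843.

[BM14] T. Björk and A. Murgoci. A theory of Markovian time-inconsistent stochastic control in discrete time. *Finance Stoch.*, 18(3):545–592, 2014.

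[BMa26] N. Bäuerle and A. MacKay. Mean-variance optimization in ambiguous financial markets with learning. arXiv:2606.11318, 2026.

[BS91] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.*, 4:271–283, 1991.

[CT26] A. Chouhan and Thirumulanathan D. Inefficiency and redistribution in a partial-information relative-performance portfolio game. arXiv:2612.24148, 2026.

[DNP18] C. De Franco, J. Nicolle, and H. Pham. Bayesian learning for the Markowitz portfolio selection problem. arXiv:1811.06893, 2018.

[DS14] P. Diaconis and L. Saloff-Coste. Convolution powers of complex functions on $\mathbb Z$. *Math. Nachr.*, 287, 2014. arXiv:1205.6490.

[GLX23] G. Guan, Z. Liang, and J. Xia. Equilibrium portfolio selection for smooth ambiguity preferences. arXiv:2302.08181, 2023.

[KV15] P. R. Kumar and P. Varaiya. *Stochastic Systems: Estimation, Identification and Adaptive Control*. SIAM, 2015.

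[Sch95] M. Schweizer. Variance-optimal hedging in discrete time. *Math. Oper. Res.*, 20:1–32, 1995.

[Tho65] V. Thomée. Stability of difference schemes in the maximum-norm. *J. Differential Equations*, 1:273–292, 1965.

[Wid66] O. B. Widlund. Stability of parabolic difference schemes in the maximum norm. *Numer. Math.*, 8:186–202, 1966.
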